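# Exact Maximum *a Posteriori* Restoration of Multicolour Potts Images in Expected Linear Time at Low Temperature or Low Noise

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ferrari, Frigessi and Gonzaga de Sá used minimum cuts to find part of the maximum *a posteriori* (MAP) restoration of a noisy image with $c$ colours. On average their method leaves a positive fraction of the pixels blank. We prove a new partial optimality theorem, in which colours are compared two at a time, and use it to compute the whole restoration. We consider a Potts prior at inverse temperature $\beta$ on a square of $N$ pixels, and symmetric noise with error rate $\epsilon<1-1/c$. For fixed parameters, an exact MAP estimate is found in expected time $O(N)$ in three cases: $\beta\ge K\log c$, whatever $\epsilon$; $\epsilon\le c^{-K}/2$, whatever $\beta$; and any supercritical $\beta$, if $\epsilon$ is close enough to $1-1/c$. Here $K$ is a large absolute constant. In these cases a capped version always runs in time $N^{1+o(1)}$, never assigns a wrong colour, and leaves an expected number of blanks that tends to 0. We exhibit parameters in this range for which every partial optimality rule certified by the standard linear programming relaxation leaves order $N$ blanks. For large $\beta$ we also treat continuous noise and non-random scenes.

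*Keywords:* BAYESIAN IMAGE RESTORATION; MINIMUM CUT; PARTIAL OPTIMALITY; PERCOLATION; POTTS MODEL; PROBABILISTIC ANALYSIS OF ALGORITHMS

## 1. INTRODUCTION

Under a Potts prior, MAP restoration of an image is the minimization of an energy over $c^N$ colourings. With two colours one minimum cut solves the problem (Greig *et al.*, 1989). With three or more, minimizing Potts energies is NP hard in general (Dahlhaus *et al.*, 1994; Boykov *et al.*, 2001), and the usual approximate methods do not say which pixels they have restored correctly.

Ferrari *et al.* (1995) proposed a partial answer that comes with a guarantee. They merge all colours but one and solve the resulting two-colour problem. Their theorem 1 states that, wherever the single colour prevails, it is the colour of an exact MAP estimate. The other pixels receive a question-mark (?). Their theorem 2 shows that the expected number of ?s is of order $N$, and they suggest on grounds of complexity that it cannot be brought below a power of $N$.

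Worst-case complexity does not constrain data drawn from the model, however. We show that, for a large set of parameters, the ?s can be removed altogether. Let $h$ be the weight of the data in the energy, defined in equation (2.1). If $\max(\beta,h)\ge K\log c$, we compute an exact MAP estimate of the entire square image in expected linear time. For each $c$, this covers every positive pair $(\beta,h)$ outside a bounded set. The same holds at every $\beta$ above the critical value $\log(1+\sqrt c)$ when $h$ is small enough.

As an example, take three colours and $\epsilon=0.6$. When $\beta$ is large, the rule of Ferrari *et al.* (1995) leaves nearly all of a large image blank (proposition 1). With probability tending to 1, our method leaves no blank pixel.

The method has two ingredients. The first is a test in which a colour meets its rivals separately, with the interaction halved and with a small handicap. A colour that passes on a window is the MAP colour in the middle of that window, whatever the data outside. The second is a proof that the windows with no such colour form only small clusters. These can be restored exactly.

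The merging rule is a form of the isolation lemma of Dahlhaus *et al.* (1994). Kovtun (2003) obtained it for general data terms, and Gridchyn and Kolmogorov (2013) accelerated it. The strongest general rules that we know use the linear programming (LP) relaxation to verify that a substitution of colours improves every image (Shekhovtsov, 2014; Swoboda *et al.*, 2016; Shekhovtsov *et al.*, 2018). Proposition 2 shows that these also leave order $N$ blanks at some parameters where we leave $o(1)$. Solving the blank region exactly was suggested by Ferrari *et al.* (1995), and developed for the LP by Savchynskyy *et al.* (2013). We know of no earlier polynomial bound on the expected time of such a procedure in this model with $c\ge3$.

Among probabilistic analyses of related problems, Globerson *et al.* (2015) and Heidari *et al.* (2019) bound the distance to the true labelling, and Gamarnik *et al.* (2014) obtain nearly optimal solutions. Gibney *et al.* (2026) use small clusters and a cap on the running time to decode quantum colour codes exactly, at noise rates $o(1/\log^2N)$. Our noise rate does not decrease with $N$.

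Our results are asymptotic. The constant $K$ is large, the constants in the running time depend heavily on the parameters, and we report no experiments. Most of the remaining bounded set of parameters is left open.

Section 2 gives the test and the algorithm, and Section 3 the probabilistic analysis. Section 4 treats other noise laws and other scenes. Section 5 proves the comparisons with earlier rules.

## 2. EXACT MAXIMUM A POSTERIORI RESTORATION FOR POTTS MODELS CORRUPTED BY NOISE

### 2.1. *Model*

Let $\Lambda=\{1,\dots,n\}^2$ with nearest neighbour edges, and let $N=n^2$. The colours are $0,\dots,c-1$, with $c\ge2$. The true image $\mathbf X$ has the Potts law with free boundary conditions,
$$P(\mathbf X=\mathbf x)\propto\exp\Big(\beta\sum_{\langle ij\rangle}\mathbf 1_{\{x_i=x_j\}}\Big),\qquad\beta>0 .$$
Given $\mathbf X$, the observations $Y_i$ are independent. Each equals $X_i$ with probability $1-\epsilon$, and each other colour with probability $\epsilon/(c-1)$. We assume $0<\epsilon<1-1/c$, so that
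$$h=\log\{(c-1)(1-\epsilon)/\epsilon\}>0.\tag{2.1}$$
The MAP estimates are the minimizers of
$$H(\mathbf x)=\beta\sum_{\langle ij\rangle}\mathbf 1_{\{x_i\ne x_j\}}+\sum_i\theta_i(x_i),\tag{2.2}$$
where $\theta_i(\alpha)=h\mathbf 1_{\{Y_i\ne\alpha\}}$. If $h\ge4\beta$ then $\mathbf Y$ is a minimizer, because changing $x_i$ to $Y_i$ saves $h$ and costs at most $4\beta$. In that case our algorithm simply returns $\mathbf Y$.

Distances are in the maximum norm, and $Q(i,r)$ is the set of sites of $\mathbb Z^2$ within distance $r$ of $i$. For disjoint $D,D'\subset\Lambda$, let $e(D,D')$ be the number of edges between them, and put $|\partial D|=e(D,\Lambda\setminus D)$. Time is counted in arithmetic operations, with all parameters other than $N$ fixed.

### 2.2. *Pairwise Coding and Decoding*

In this subsection the $\theta_i(\alpha)$ may be arbitrary real numbers. Fix a handicap $\mu>0$. We say that the colour $\alpha$ *wins* on $W\subset\Lambda$ if
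$$\sum_{i\in D}\{\theta_i(\gamma)-\theta_i(\alpha)-\mu\}+\frac\beta2|\partial D|\ge0\qquad\text{for all }\gamma\ne\alpha\text{ and all }D\subset W.\tag{2.3}$$
For each $\gamma$ the left-hand side is an attractive two-colour energy. Hence condition (2.3) can be checked by $c-1$ minimum cuts on $W$.

For a positive integer $L$, call $(\mu,L)$ *admissible* if
$$\Big(1+\frac{\mu}{2\beta}\Big)^L>(2L+1)^2.\tag{2.4}$$

**Theorem 1.** Let $(\mu,L)$ be admissible. If $\alpha$ wins on $W$ and $Q(i,L)\cap\Lambda\subset W$, then every minimizer of $H$ has colour $\alpha$ at $i$.

*Proof.* Let $\mathbf x$ be a minimizer and $A=\{j:x_j\ne\alpha\}$. Take $D\subset A\cap W$ and write $D_\gamma=\{j\in D:x_j=\gamma\}$. Put
$$e_1=\sum_{\gamma<\gamma'}e(D_\gamma,D_{\gamma'}),\qquad e_2=e(D,\Lambda\setminus A),\qquad e_3=e(D,A\setminus D).$$
Then $\sum_\gamma|\partial D_\gamma|=2e_1+e_2+e_3$.

Let $\mathbf x'$ be obtained by giving all of $D$ the colour $\alpha$. This removes the $e_1+e_2$ disagreements just counted and creates at most $e_3$ new ones. Applying condition (2.3) to each $D_\gamma$,
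$$\begin{aligned}0\ge H(\mathbf x)-H(\mathbf x')&\ge\sum_\gamma\sum_{j\in D_\gamma}\{\theta_j(\gamma)-\theta_j(\alpha)\}+\beta(e_1+e_2-e_3)\\&\ge\mu|D|+\tfrac12\beta e_2-\tfrac32\beta e_3 .\end{aligned}$$
In particular,
$$e(D,A\setminus D)\ge\frac{\mu}{2\beta}|D|.\tag{2.5}$$

Now let $v_r=|A\cap Q(i,r)|$, and take $D=A\cap Q(i,r)$ with $0\le r<L$. A site outside a square has at most one neighbour inside it, so $e(D,A\setminus D)\le v_{r+1}-v_r$. By inequality (2.5), $v_{r+1}\ge\{1+\mu/(2\beta)\}v_r$.

If $x_i\ne\alpha$ then $v_0=1$, and inequality (2.4) gives $v_L>(2L+1)^2=|Q(i,L)|$. This is impossible. □

The proof shows that a region of wrong colours could survive only by growing exponentially, and the plane has no room for this. Because rival colours are not merged, they cannot pool their observations. The substitution rules need a single recolouring that improves all images. Here the set to be recoloured may depend on the image that is to be excluded.

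Two ideas are borrowed. Sharing each edge between its two colours gives the factor 2 in Dahlhaus *et al.* (1994), and the same factor appears in the block stability condition of Lang *et al.* (2019). The growth argument is a discrete relative of the elimination lemmas for minimal partitions; see Leonardi (2001).

We now describe the algorithm. Fix an admissible pair. We assume $n>3L$, since smaller images can be restored by enumeration in bounded time. Cut $\Lambda$ into $L\times L$ *blocks*, allowing thinner blocks in the last row and column. For each block choose a *window*: a $3L\times3L$ square in $\Lambda$ that contains every site of $\Lambda$ within distance $L$ of the block.

1. If some colour wins on the window of a block, paint the block with that colour. Otherwise call the block *blank*.
2. Group the blank blocks into *clusters*, two blocks being adjacent if they share a side. Minimize $H$ on each cluster, with the painted pixels as boundary conditions.

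By theorem 1 every MAP estimate agrees with the painted pixels. Given those pixels, $H$ splits into a constant and one term for each cluster. **The output is therefore an exact MAP estimate for every input.**

Step 1 takes time $O(N)$. For step 2, consider a cluster with $v$ pixels and treewidth $w$. A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w+1)}v$ (Korhonen, 2021). Dynamic programming on it minimizes $H$ in time $c^{O(w+1)}v$. Planar graphs have $w=O(\sqrt v)$, by the separator theorem of Lipton and Tarjan (1979). Hence there is $C=C(c,L)$ such that
$$\text{a cluster of }k\text{ blocks is restored in time at most }\exp(C\sqrt k).\tag{2.6}$$

The *capped* algorithm skips every cluster with more than $k_N=(\log N)^{3/2}$ blocks and marks its pixels with ?. By statement (2.6), it runs in time $N^{1+o(1)}$ on every input. The colours that it assigns always extend to a MAP estimate.

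Theorem 1 by itself need not colour every pixel that an earlier rule colours, but the two can be combined. Suppose that an earlier rule supplies a partial colouring that extends to a MAP estimate. It cannot conflict with step 1, so we may hold it fixed in step 2 and keep it on the skipped clusters. The output then contains that of the earlier rule on every input.

## 3. EXPECTED RUNNING TIME AND NUMBER OF QUESTION-MARKS

Let $N_\Lambda(\mathbf Y)$ be the number of ?s left by the capped algorithm, and let $\beta_c=\log(1+\sqrt c)$. Our main result is the following.

**Theorem 2.** There are an absolute constant $K$ and numbers $h_0(\beta,c)>0$ with the following property. In the model of Section 2.1, suppose that

(a) $\max(\beta,h)\ge K\log c$, or

(b) $\beta>\beta_c$ and $h\le h_0(\beta,c)$.

Then, for a choice of $(\mu,L)$ that does not depend on $N$, the algorithm computes an exact MAP estimate in expected time $O(N)$. The capped algorithm satisfies
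$$P\{N_\Lambda(\mathbf Y)>0\}\le2N\,2^{-k_N},\qquad E\{N_\Lambda(\mathbf Y)\}\le2N^2\,2^{-k_N}.$$

Both bounds tend to 0 faster than any power of $1/N$. Condition (a) holds for every $\epsilon$ if $\beta\ge K\log c$, and for every $\beta$ if $\epsilon\le c^{-K}/2$.

We first reduce the theorem to an estimate for disjoint windows. We then prove that estimate separately for informative and for weak observations.

### 3.1. *Clusters of Blank Blocks*

Put $\eta=2^{-490}$. Call a non-random set $\mathcal G$ of blocks *reliable* if, for every $k$, any $k$ of its blocks with disjoint windows are all blank with probability at most $\eta^k$.

**Lemma 1.** Let $\mathcal G$ be reliable. The probability that a given block lies in a connected set of $k$ blank blocks, at least half of which belong to $\mathcal G$, is at most $2^{-k}$.

*Proof.* A connected set of $k$ blocks containing the given block is the range of a walk of $2(k-1)$ steps from it. There are thus at most $16^k$ such sets.

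Sort the blocks into 49 classes by their row and column indices modulo 7. Distinct blocks in one class are more than $6L$ apart, so their windows are disjoint. Each set under consideration therefore contains at least $k/98$ blocks of $\mathcal G$ with disjoint windows. The probability is at most $16^k\eta^{k/98}=2^{-k}$. □

We shall use the random cluster representation of the prior (Grimmett, 2006). Draw a configuration $\omega$ of open and closed edges of $\Lambda$ with weight
$$(e^\beta-1)^{\#\text{open edges}}\;c^{\#\text{open components}}.$$
Colouring the components independently and uniformly produces $\mathbf X$. For every edge,
$$P(\text{the edge is closed}\mid\text{all other edges})\le\frac{c}{e^\beta-1+c}\le ce^{-\beta}.\tag{3.1}$$

### 3.2. *Informative Observations*

This case needs no symmetry of the noise. Suppose that, given $\mathbf X$, the $Y_i$ are independent and $Y_i$ has a strictly positive density $p_{X_i}$ with respect to some fixed measure. Take $\theta_i(\alpha)=-\log p_\alpha(Y_i)$. For symmetric noise this changes $H$ only by a constant. Let $\mu\in(0,1]$ satisfy
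$$\int\sqrt{p_\alpha p_\gamma}\le e^{-\mu/2}\qquad\text{for all }\alpha\ne\gamma,\tag{3.2}$$
and let $L=\lceil(2\beta/\mu)^2\rceil$.

**Lemma 2.** There is an absolute constant $K_1$ such that, if $\beta\ge K_1\log(c/\mu)$, then $(\mu,L)$ is admissible and the following hold.

(i) Given any true image that is constant on a window, some colour wins on that window with probability at least $1-\eta/2$.

(ii) Under the Potts prior, the set of all blocks is reliable.

*Proof.* Since $\beta\ge K_1\log2$, we may assume that $t=2\beta/\mu\ge40$. Then
$$(1+1/t)^L\ge e^{t/2}>(2t^2+3)^2\ge(2L+1)^2,$$
which is admissibility. Also $L\le5\beta^2/\mu^2$. So, for $K_1\ge16$ large enough,
$$18cL^2e^{-\beta/2}\le450\beta^4(c/\mu)^4e^{-\beta/2}\le450\beta^4e^{-\beta/4}\le\eta/2.\tag{3.3}$$

(i) Let the true colour on the window $W$ be $\alpha$. For $\gamma\ne\alpha$, put $u_i=\theta_i(\gamma)-\theta_i(\alpha)-\mu$. These variables are independent, and condition (3.2) gives $E(e^{-u_i/2})\le1$ for $i\in W$.

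Start at any site and move to the right, or upwards, within $W$. The successive products of the $e^{-u_i/2}$ form a non-negative supermartingale. By the maximal inequality, the partial sums of the $u_i$ ever fall below $-\beta$ with probability at most $e^{-\beta/2}$. There are $9L^2$ starting sites, two directions and fewer than $c$ colours $\gamma$. By inequality (3.3), with probability at least $1-\eta/2$, every horizontal or vertical segment of $W$ has $\sum u_i\ge-\beta$ for every $\gamma$.

Assume this, and let $D\subset W$. Partition $D$ into maximal horizontal segments, and again into maximal vertical segments. As $n>3L$, each segment has, at one end at least, a parallel edge leading to $\Lambda\setminus D$. These edges are all different, so there are at most $|\partial D|$ segments in total. Hence $2\sum_Du_i\ge-\beta|\partial D|$, which is condition (2.3).

(ii) Let $F^1_W$ be the event that $W$ contains a closed edge. By inequalities (3.1) and (3.3), its probability given the edges not in $W$ is at most $18L^2ce^{-\beta}\le\eta/2$.

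Let $F^2_W$ be the event that $\mathbf X$ is constant on $W$ but no colour wins there. Given $(\omega,\mathbf X)$, these events are independent for disjoint windows, and each has probability at most $\eta/2$.

A block is blank only if $F^1_W\cup F^2_W$ occurs. For $k$ disjoint windows, expand the intersection of these unions into $2^k$ events. Integrating over the noise and then over the edges bounds each probability by $(\eta/2)^k$. □

### 3.3. *Weak Observations*

When $h$ is very small, a window must be so large that the true image is not constant on it. Single rows also become too noisy, and we must average in both directions.

Call a path in the dual lattice *closed* if every edge that it crosses is closed. For $\kappa\in(0,1)$, call the prior *$\kappa$-ordered* if the following two statements hold.

(O1) Given all other edges, each edge is open with probability at least $\kappa$.

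(O2) Let $u$ be a dual vertex and $r\ge1$. Suppose that the edges crossed by the dual square of radius $r$ about $u$ all belong to $\Lambda$. Given all other edges, the probability that a closed dual path joins $u$ to distance $r$ is at most $e^{-\kappa r}$.

If $\beta\ge5\log c$, the prior is $\frac12$-ordered. Indeed, bound (3.1) is then at most $1/16$, and there are at most $4^r$ self-avoiding paths of $r$ steps from $u$.

If $\beta>\beta_c$, the prior is $\kappa$-ordered for some $\kappa=\kappa(\beta,c)$. Statement (O1) follows from the first inequality in (3.1). For (O2) we use two published results.

* The critical point of the random cluster model on $\mathbb Z^2$ is $\beta_c$ (Beffara and Duminil-Copin, 2012).
* Below the critical point there is $\kappa>0$ such that, for all $r$, the wired measure on the graph ball of radius $r$ joins the centre to the boundary with probability at most $e^{-\kappa r}$ (Duminil-Copin *et al.*, 2019, theorem 1.2).

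The dual parameter $\beta^*$ is defined by $(e^\beta-1)(e^{\beta^*}-1)=c$, so it is subcritical. The conditional law of the dual configuration in a ball is dominated by the wired measure at $\beta^*$. This gives (O2).

The first step of the next proof is a coarse-graining argument in the manner of Pisztora (1996).

**Lemma 3.** For each $\kappa\in(0,1)$ there is $s_0(\kappa)$ with the following property. In the model of Section 2.1, suppose that the prior is $\kappa$-ordered, that $\beta\ge\frac12$, and that
$$s=\lceil h^{-1/2}\rceil\ge\max\{s_0(\kappa),\,c^2,\,\beta\}.$$
Then $(\mu,L)=(s^{-5},s^7)$ is admissible, and the set of all blocks is reliable.

*Proof.* Throughout, $s$ is large in terms of $\kappa$ only. A probability is called *negligible* if it is at most $C's^{C'}e^{-s/C'}$ for some $C'=C'(\kappa)$. We have $s^{-2}\le h\le4s^{-2}$. Admissibility follows from
$$\{1+\mu/(2\beta)\}^L\ge(1+s^{-6}/2)^{s^7}\ge e^{s/4}>(2s^7+1)^2 .$$

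Fix a window $W$ and cut it into $9s^8$ square *cells* of side $\ell=s^3$. Let $W^\circ=\{i:Q(i,4s)\subset W\}$. Each cell has at most $8s\ell$ sites outside $W^\circ$. Call $i\in W^\circ$ *long* if an open path joins it to distance $s$, and *short* otherwise.

*Step 1: the edges.* In this step all probabilities are conditional on the edges not in $W$.

We first show that long sites are plentiful. Choose $r_0\ge1$ with $\sum_{r\ge r_0}e^{-\kappa r}\le\frac12$. Take $i\in W^\circ$ and condition further on all edges not in $Q(i,3s)$.

Suppose that no open path joins $Q(i,r_0)$ to distance $s$ from $i$. Then a closed dual circuit inside $Q(i,s)$ surrounds $Q(i,r_0)$. For some $r_0\le r<s$, this circuit passes through $i+(r+\frac12,\frac12)$ and joins that vertex to distance $r$. By (O2), this has probability at most $\frac12$.

The existence of the open path does not depend on the edges inside $Q(i,r_0)$. By (O1), those edges are all open with conditional probability at least $\kappa^{2(2r_0+1)^2}$. Thus $i$ is long with conditional probability at least
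$$12\delta:=\tfrac12\kappa^{2(2r_0+1)^2}.$$

For a cell $R$, split $R\cap W^\circ$ into classes according to the coordinates modulo $7s$. Each class has at least $s$ sites, and the squares $Q(i,3s)$ around them are disjoint. The number of long sites in a class therefore dominates a binomial variable with success probability $12\delta$. By Hoeffding's inequality, their proportion is below $6\delta$ with probability at most $e^{-72\delta^2s}$. Since $|R\cap W^\circ|\ge\ell^2/2$, every cell has at least $3\delta\ell^2$ long sites, except with negligible probability.

We next show that the long sites are connected. Let $W'=\{i:Q(i,2s)\subset W\}$. By (O2), except with probability $9L^2e^{-\kappa s}$, no dual vertex within distance $\frac12$ of $W'$ is joined to distance $s$ by a closed dual path. Assume this, and suppose that two long sites are not joined by an open path in $W'$.

They are then separated by a minimal edge cut of $W'$ consisting of closed edges. By planar duality this cut corresponds to a dual path or circuit, whose diameter must be less than $s$. So the rows that contain an edge of the cut lie among $s$ consecutive rows, and likewise for columns. Every uncut row meets every uncut column, so all of them lie on one side of the cut. The other side lies in an $s\times s$ square. It cannot contain a long site together with its open path to distance $s$, which is a contradiction.

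Let $F^1_W$ be the event that some cell has fewer than $3\delta\ell^2$ long sites, or that two long sites are not joined within $W$. It depends only on the edges of $W$, and its conditional probability is negligible.

*Step 2: the colours.* Condition on $\omega$. The component of a short site lies in $W$ and has at most $4s^2$ sites. For a cell $R$ and colours $\alpha\ne\gamma$, consider
$$\sum_{i\in R,\ i\text{ short}}\big(\mathbf 1_{\{X_i=\alpha\}}-\mathbf 1_{\{X_i=\gamma\}}\big).$$
Grouped by components, this is a sum of independent centred terms. The squares of their bounds add up to at most $4s^2\ell^2$. By Hoeffding's inequality, the sum is below $-\delta\ell^2$ with probability at most $\exp(-\delta^2s^4/8)$.

Let $F^2_W$ be the event that this happens for some cell and some pair of colours. Given $\omega$, these events have negligible probability and are independent for disjoint windows.

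Outside $F^1_W\cup F^2_W$, the long sites have a common colour $\alpha$. For every cell $R$ and every $\gamma\ne\alpha$,
$$\sum_{i\in R}\big(\mathbf 1_{\{X_i=\alpha\}}-\mathbf 1_{\{X_i=\gamma\}}\big)\ge3\delta\ell^2-\delta\ell^2-8s\ell\ge\delta\ell^2.\tag{3.4}$$

*Step 3: the noise.* Condition on $(\omega,\mathbf X)$. For any pair $\alpha\ne\gamma$, put $g_i=\mathbf 1_{\{Y_i=\alpha\}}-\mathbf 1_{\{Y_i=\gamma\}}$. Then
$$E(g_i\mid\mathbf X)=m\big(\mathbf 1_{\{X_i=\alpha\}}-\mathbf 1_{\{X_i=\gamma\}}\big),\qquad m=\frac{e^h-1}{e^h+c-1}.$$
As $h\le1$ and $c\le\sqrt s$, we have $\frac12s^{-5/2}\le h/(2c)\le m\le h$.

Write $\xi_i=g_i-E(g_i\mid\mathbf X)$. For a horizontal segment $I$ in a cell $R$, Hoeffding's inequality gives
$$P\Big(\Big|\sum_I\xi_i\Big|>\frac{s^2}{64}\Big)\le2e^{-s/8192},\qquad P\Big(\sum_R\xi_i<-\frac{m\delta\ell^2}2\Big)\le e^{-m^2\delta^2\ell^2/8}\le e^{-\delta^2s/32}.$$
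Let $F^3_W$ be the event that one of these deviations occurs for some segment, cell and pair of colours. Given $(\omega,\mathbf X)$, these events have negligible probability and are independent for disjoint windows.

*Step 4: the test succeeds.* Suppose that none of the three events occurs. Let $\alpha$ be the colour of the long sites and let $\gamma\ne\alpha$. Put $f_i=\theta_i(\gamma)-\theta_i(\alpha)=hg_i$. For a cell $R$, let $\bar f$ be the mean of $f$ on $R$. By step 3 and inequality (3.4),
$$\bar f\ge\frac{hm\delta}2\ge\frac{\delta s^{-9/2}}4\ge\mu .$$
Every horizontal segment $I\subset R$ satisfies
$$\Big|\sum_If_i\Big|\le h\Big(m\ell+\frac{s^2}{64}\Big)\le\frac{16}s+\frac1{16}\le\frac\beta4 .$$

Let $r_y$ be the mean of $f$ on row $y$ of $R$. Then $|r_y|\le\beta/(4\ell)$, and hence $|\bar f|\le\beta/(4\ell)$. Decompose
$$f_{(x,y)}=\bar f+(f_{(x,y)}-r_y)+(r_y-\bar f).$$
The second term sums to 0 along each row of $R$, and the third along each column. In both cases the partial sums are at most $\beta/2$ in absolute value.

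If $u_1,\dots,u_\ell$ have partial sums $U_k$ with $U_\ell=0$, summation by parts gives
$$\sum_{k\le\ell}u_k\chi_k=\sum_{k<\ell}U_k(\chi_k-\chi_{k+1}).$$
Apply this along the rows and the columns, with $\chi$ the indicator of a set $D\subset W$. We obtain
$$\sum_{i\in D\cap R}f_i\ge\mu|D\cap R|-\frac\beta2\,e(D\cap R,R\setminus D).$$
Summing over cells gives condition (2.3), so $\alpha$ wins on $W$.

Finally, choose $s_0$ so that each of the three negligible probabilities is at most $\eta/3$. For $k$ disjoint windows, expand $\bigcap_W(F^1_W\cup F^2_W\cup F^3_W)$ into $3^k$ events. Integrating over the noise, then the colours, then the edges bounds each probability by $(\eta/3)^k$. □

### 3.4. *Proof of Theorem 2*

We may assume that $h<4\beta$. We claim that, for some admissible pair, the set of all blocks is reliable.

Under condition (b) this is lemma 3. Take $h_0=\max\{s_0(\kappa),c^2,\beta\}^{-2}$ with $\kappa=\kappa(\beta,c)$, and note that $\beta_c>\frac12$.

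Under condition (a) we have $\beta\ge(K/4)\log c$. Put $h'=\min(h,1)$. For symmetric noise,
$$1-\int\sqrt{p_\alpha p_\gamma}=\frac{(e^{h/2}-1)^2}{e^h+c-1}\ge\frac{(1-e^{-h/2})^2}c\ge\frac{h'^2}{9c}.$$
So condition (3.2) holds with $\mu=h'^2/(9c)$. If $\beta\ge2K_1\log(3c/h')$, lemma 2 proves the claim.

Suppose instead that $\beta<2K_1\log(3c/h')$. For $K\ge64K_1$ we have $\log(3c)\le3\log c\le\beta/(4K_1)$, and therefore $\log(1/h')>\beta/(4K_1)$. It follows that $h=h'$ and
$$\lceil h^{-1/2}\rceil\ge e^{\beta/(8K_1)}\ge c^2 .$$
Choose $K\ge20$ so large that, in addition, $e^{b/(8K_1)}\ge\max\{s_0(\frac12),b\}$ for all $b\ge(K/4)\log2$. The prior is then $\frac12$-ordered, and lemma 3 proves the claim.

By lemma 1, a given block lies in a cluster of exactly $k$ blocks with probability at most $2^{-k}$. By statement (2.6), the expected time of step 2 is at most
$$N\sum_{k\ge1}2^{-k}e^{C\sqrt k}=O(N).$$
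The capped algorithm leaves a ? only if some cluster has more than $k_N$ blocks. This has probability at most $N\sum_{k>k_N}2^{-k}\le2N2^{-k_N}$. The bound on the expectation follows because $N_\Lambda\le N$. □

## 4. OTHER MODELS

Lemma 2 allows continuous observations. For example, with Gaussian noise of variance $\sigma^2$ and means at least $\Delta$ apart, condition (3.2) holds with $\mu=\min\{1,\Delta^2/(4\sigma^2)\}$.

A sample from the Potts prior at large $\beta$ is mostly of one colour, whereas a real scene may have large regions of every colour. We can also keep the energy $H$ and let the true image be fixed, so that only the noise is random.

**Theorem 3.** Let the noise be as in Section 3.2, satisfying condition (3.2), and let $\beta\ge K_1\log(c/\mu)$ and $L=\lceil(2\beta/\mu)^2\rceil$.

(i) Under the Potts prior, the conclusions of theorem 2 hold.

(ii) For any fixed true image with $T$ pairs of unlike neighbours,
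$$E\{N_\Lambda(\mathbf Y)\}\le98L^2T+2N^22^{-k_N}.$$

(iii) Suppose that the true image is fixed, and that every pixel with an unlike neighbour lies within distance 1 of one of $J$ straight lines. With probability at least $1-1/N$, the uncapped algorithm finds an exact MAP estimate in time $N^{O(1)}$. The exponent depends only on $c$, $L$ and $J$.

Thus a scene whose boundaries have length $O(\sqrt N)$ receives $O(\sqrt N)$ question-marks on average.

*Proof.* Part (i) follows from lemma 2(ii) and the last paragraph of Section 3.4.

For the other parts, let $\mathcal G$ be the set of blocks on whose windows the true image is constant. It is reliable, by lemma 2(i) and the independence of the noise. Each pixel lies in at most 49 windows, so at most $49T$ blocks are outside $\mathcal G$.

(ii) By lemma 1, except with probability $2N2^{-k_N}$, every skipped cluster has more than half of its blocks outside $\mathcal G$. The skipped clusters then contain at most $98T$ blocks, each with at most $L^2$ pixels.

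(iii) Let $k=\lceil2\log_2N\rceil$. By lemma 1, with probability at least $1-1/N$ there is no connected set of $k$ blank blocks in $\mathcal G$. Assume this. Clusters with fewer than $k$ blocks take polynomial time, by statement (2.6).

In any other cluster, each block lies in a connected set of $k$ blank blocks. It is therefore within $k$ steps of a block outside $\mathcal G$. So the cluster lies within distance $d=O(L\log N)$ of the $J$ lines.

Choose a direction that makes an angle of at least $\pi/(2J)$ with each line. A strip of width 2 in this direction contains $O(J^2d)$ pixels of the cluster. The translates of this strip by integer distances form a path decomposition of the cluster. Its treewidth is therefore $O(J^2L\log N)$, and step 2 takes polynomial time. □

## 5. COMPARISON WITH EARLIER METHODS

We return to the model of Section 2.1, with $c\ge3$. The first comparison shows why a new test is needed at high noise levels: the merging rule would leave almost the whole image to step 2.

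**Proposition 1.** Fix $\frac12<\epsilon<1-1/c$. The expected fraction of pixels coloured by the rule of Ferrari *et al.* (1995) tends to 0 when we take the upper limit as $N\to\infty$ and then let $\beta\to\infty$.

*Proof.* Their coded problem for $\alpha$ has the form (2.2) with two colours, $\alpha$ and the merged colour $\bar\alpha$, and
$$\theta_i(\alpha)-\theta_i(\bar\alpha)=h\big(1-2\cdot\mathbf 1_{\{Y_i=\alpha\}}\big).$$
Given $\mathbf X$, these differences are independent, lie in $[-h,h]$ and have mean at least $2\mu:=h(2\epsilon-1)>0$. Put $u_i=\theta_i(\alpha)-\theta_i(\bar\alpha)-\mu$ and $\lambda=2\mu/h^2$. Hoeffding's lemma gives
$$E(e^{-\lambda u_i}\mid\mathbf X)\le e^{-\lambda\mu+\lambda^2h^2/2}=1.$$

Take $L=\lceil(2\beta/\mu)^2\rceil$, so that $(\mu,L)$ is admissible for large $\beta$. As in the proof of lemma 2(i), $\bar\alpha$ wins on a given window except with probability $18L^2e^{-\lambda\beta}$. When it wins, theorem 1 shows that no solution of the coded problem uses $\alpha$ on the block. So, for $n>3L$, each pixel is coloured with probability at most $18cL^2e^{-\lambda\beta}$. This tends to 0 as $\beta\to\infty$. □

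The second comparison concerns the standard LP relaxation. For the Potts energy it assigns to each pixel a probability vector $z_i$ on the colours, and minimizes
$$\bar H(z)=\frac\beta2\sum_{\langle ij\rangle}\|z_i-z_j\|_1+\sum_i\sum_\alpha z_i(\alpha)\theta_i(\alpha).$$
Call a partial colouring *LP compatible* if some minimizer of $\bar H$ gives mass 1 to every assigned colour.

A substitution verified by this relaxation does not increase $\bar H$, so it maps minimizers to minimizers. The colours that it fixes are therefore LP compatible. This covers the maximum persistency method of Shekhovtsov *et al.* (2018) with this relaxation. It also covers the rules subsumed by that framework, including the merging rule (Shekhovtsov, 2014).

**Proposition 2.** Let $2\beta<h<9\beta/4$. Any rule whose output is always LP compatible leaves an expected number of ?s of at least
$$\frac{9\beta/2-2h}{h+4\beta}\Big(\frac\epsilon{c-1}\Big)^{36}\Big\lfloor\frac n6\Big\rfloor^2 .$$

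*Proof.* Suppose that an LP compatible colouring has $M$ blanks. In the corresponding minimizer, replace the vector at each blank by any single colour. Each replacement costs at most $h+4\beta$, so
$$\min H-\min\bar H\le(h+4\beta)M.\tag{5.1}$$

Since $h>2\beta$, every MAP estimate agrees with $\mathbf Y$ on each $2\times2$ square where $\mathbf Y$ is constant. Indeed, correcting all the discrepant pixels of such a square saves $h$ for each and costs at most $2\beta$ for each.

Divide a $6\times6$ square into four $3\times3$ quadrants, and list its four central pixels $i_1,\dots,i_4$ in cyclic order. Consider the data pattern with colour $y_k$ at $i_k$ and colour $q_k$ on the rest of the quadrant of $i_k$, where
$$(y_k,q_k)_{k=1,\dots,4}=(0,1),\ (0,1),\ (1,2),\ (2,0).$$
Each non-central pixel lies in a constant $2\times2$ square, so every MAP estimate agrees with the data there.

Count the data term of $i_k$ together with its two edges to non-central pixels. This cost is $2\beta$ for the colour $y_k$, $h$ for $q_k$, and $h+2\beta$ for any other colour. A non-constant colouring of the centre has at least two unlike edges. A constant colouring uses a colour that is absent from some pair $\{y_k,q_k\}$. In either case the centre costs at least $10\beta$.

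Now give mass $\frac12$ to each of $y_k$ and $q_k$ at $i_k$. The relaxed cost of the centre is
$$2(2\beta+h)+\tfrac32\beta=10\beta-(9\beta/2-2h).$$
Starting from a MAP estimate, we can make this change simultaneously in disjoint copies of the pattern. Each copy contributes at least $9\beta/2-2h$ to the left-hand side of inequality (5.1). There are $\lfloor n/6\rfloor^2$ disjoint $6\times6$ squares in $\Lambda$. Whatever $\mathbf X$ is, each shows the pattern with probability at least $\{\epsilon/(c-1)\}^{36}$. □

When $2\beta<h<9\beta/4$ and $h\ge K\log c$, both proposition 2 and theorem 2 apply. Every LP compatible rule then leaves order $N$ question-marks on average, while the expected number left by the capped algorithm tends to 0.
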